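\documentclass[a4paper,12pt]{article}
\usepackage{mathptmx,amsmath,amssymb}
\def\proof{\noindent{\it Proof.\enspace}}
\def\endproof{\hfill$\square$\par\medbreak}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\0{{\bf0}}
\def\1{{\bf1}}
\def\T{^{\top}}
\def\Cap{\mathrm{cap}}
\def\win{\mathrm{win}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\title{Conditional Optimality of the Lemke--Howson Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $\gamma$ be the exponential growth rate of the maximal number of Nash equilibria of a nondegenerate $n\times n$ game; it lies between $2.414$ and $2.599$. The Lemke--Howson algorithm solves such a game in at most $2n\gamma^n$ steps. We show that any algorithm that finds some equilibrium in time $c^n$ with $c<\gamma$ would be exponentially faster than exhaustive search for End-of-Line on the cube, given by circuits with few gates of bounded fan-in. So the Lemke--Howson algorithm has the optimal base among all algorithms, provided the analogue of the Strong Exponential Time Hypothesis holds for that problem. This assumption is new. It also implies that support enumeration has the optimal base for imitation games. The proof is an unconditional reduction that preserves all solutions and stores almost $\log_2\gamma$ bits per row of the game.
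\end{abstract}

\section{Introduction}

Two classical methods find a Nash equilibrium of a bimatrix game. Support enumeration tries all sets of strategies that the players might use. The algorithm of Lemke and Howson (1964), LH for short, walks along the edges of two polytopes defined by the payoffs. Both need exponential time in the worst case. Morris (1994) found labeled polytopes with exponentially long paths, and Savani and von Stengel (2006) found games that defeat both methods. Savani and von Stengel (2016) derived such games from a single polytope by means of ``unit vector games'', where each column of one payoff matrix is a unit vector. As they point out, their construction is hard only for these methods. The underlying combinatorial problem is a matching problem that can be solved in almost linear time (V\'egh and von Stengel 2015).

This leaves the question of how the two methods compare with \emph{all} other algorithms. Finding an equilibrium is complete for the class PPAD of Papadimitriou (1994), that is, as hard as the generic path-following problem End-of-Line (Daskalakis, Goldberg, and Papadimitriou 2009; Chen, Deng, and Teng 2009). The reduction can be made to respect paths (Goldberg, Papadimitriou, and Savani 2013) and to preserve the number of solutions (Ghosh, Goldberg, and Hollender 2026). However, these reductions spend many strategies on each bit of a node of the End-of-Line graph. Even if End-of-Line requires exhaustive search, they do not exclude that $n\times n$ games can be solved in time $1.1^n$.

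The natural benchmark is the growth rate $\gamma$ of the maximal number of equilibria of a nondegenerate $n\times n$ game. It is at least $1+\sqrt2$ (von Stengel 1999) and at most $\sqrt{27/4}$ (Keiding 1997); see Ickstadt, Theobald, and von Stengel (2026) for recent work on equilibrium numbers. A simple argument shows that the LH algorithm takes at most $2n\gamma^n$ steps.

In this paper, we give a reduction that loses nothing against this benchmark. We start from End-of-Line on the cube $\{0,1\}^\nu$, where every arc flips one bit, and where the arcs are computed by a circuit with $\varepsilon\nu$ gates of bounded fan-in. We construct an $n\times n$ game whose equilibria correspond one-to-one to the solutions, and where $n/\nu$ is arbitrarily close to $1/\log_2\gamma$ when $\varepsilon$ is small (Theorem~\ref{t-embed}). The game thus has \emph{fewer} rows than a node has bits. Our main result (Theorem~\ref{t-main}) follows: unless this End-of-Line problem can be solved exponentially faster than by exhaustive search, no algorithm finds an equilibrium in time $c^n$ with $c<\gamma$. The LH algorithm then has the optimal base, whatever the value of $\gamma$ is. Under the same assumption, the base~$2$ of support enumeration is optimal for the imitation games of McLennan and Tourky (2010).

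The assumption, Hypothesis~\ref{h-line} below, is new as far as we know. It strengthens the exponential time hypothesis for PPAD of Babichenko, Papadimitriou, and Rubinstein (2016). The same statement about \emph{satisfiability} of these circuits is equivalent to the Strong Exponential Time Hypothesis (SETH) of Impagliazzo and Paturi (2001). We do not derive our assumption from SETH, and Section~\ref{s-cube} recalls an obstacle to doing so. From SETH alone we obtain the base $\gamma$ for two harder tasks, namely computing the end of a given LH path and deciding whether the equilibrium is unique (Theorem~\ref{t-seth}).

The game is a slightly deformed product of many copies of one small game, whose equilibria serve as memory states. Most combinations of these states must \emph{not} be equilibria. They are cancelled in pairs by a controller, which is attached by unit vector columns. The difficulty is that the controller has to inspect and change the whole memory while being much smaller than it. Several ingredients are known: deformed products (Amenta and Ziegler 1999), the cancellation of zeros of opposite sign as in Hopf's degree theorem (Milnor 1965), the gate-by-gate computing and erasing of Bennett (1973), used for End-of-Line by Rubinstein (2016), and the sampling technique of Daskalakis, Goldberg, and Papadimitriou (2009).

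Section~\ref{s-back} gives the background and a normal form for End-of-Line. Section~\ref{s-hard} contains the construction and the theorems.

\section{Games and lines}
\label{s-back}

In Section~\ref{s-poly} we recall labeled polytopes and bound the length of LH paths. Section~\ref{s-cube} states the End-of-Line problem and our hypothesis. In Section~\ref{s-tally} we transform the problem so that the next step on a line can be read from a constant number of counts.

\subsection{Labeled polytopes and Lemke--Howson paths}
\label{s-poly}

An $m\times n$ game $(A,B)$ defines the polyhedra
\begin{equation}
\label{PQ}
P=\{x\in\R^m\mid x\ge\0,~B\T x\le\1\},\qquad
Q=\{y\in\R^n\mid Ay\le\1,~y\ge\0\},
\end{equation}
which we assume to be bounded, if necessary by adding a constant to the payoffs. In each of them, the inequalities carry the \emph{labels} $1,\ldots,m+n$ in this order, and a point has the labels of its tight inequalities. The game is \emph{nondegenerate} if points of $P$ have at most $m$ labels and points of $Q$ at most~$n$. A pair $(x,y)$ is \emph{completely labeled} if each label occurs in $x$ or~$y$. These pairs are the \emph{artificial equilibrium} $(\0,\0)$ and, up to scaling, the Nash equilibria. The LH path for a given \emph{missing label} starts at $(\0,\0)$, follows edges of $P\times Q$ that have all other labels, and stops at a Nash equilibrium.

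Conversely, take polytopes of dimensions $m$ and $n$, each described by $m+n$ labeled inequalities and nondegenerate in this sense, together with a completely labeled pair. Using the slacks of the inequalities that are tight at this pair as coordinates, we obtain the form (\ref{PQ}) up to the order of the labels, with the given pair as the artificial equilibrium (von Stengel 1999, Proposition~2.1). If $Q$ is a product of simplices, the result is a unit vector game. If $Q$ is a cube, it is an \emph{imitation game}, where $A$ is the identity matrix (Savani and von Stengel 2016, Section~2).

Let $G(n)$ be the maximal number of completely labeled pairs of a nondegenerate $n\times n$ game. It is attained with rational payoffs. Products of polytopes show that $G(n+n')\ge G(n)G(n')$. Hence
\begin{equation}
\label{gamma}
\gamma=\lim_{n\to\infty}G(n)^{1/n}=\sup_n\,G(n)^{1/n}
\end{equation}
exists. Throughout, ``time $c^n$'' allows for a factor that is polynomial in the length of the input.

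\begin{proposition}
\label{p-upper}
An LH path of a nondegenerate $n\times n$ game has at most $2n\gamma^n$ vertices.
\end{proposition}

\proof
Let $k$ be the missing label. An inner vertex $(x,y)$ of the path has a label $j$ that occurs in both $x$ and~$y$. If the labels $j$ and $k$ are exchanged in $Q$, then $(x,y)$ becomes completely labeled, and the relabeled polytopes are again those of a nondegenerate $n\times n$ game. So each of the $2n-1$ choices of $j$ accounts for at most $G(n)$ vertices. The claim follows from $2\le G(n)\le\gamma^n$.
\endproof

\subsection{End-of-Line on the cube}
\label{s-cube}

In a circuit of \emph{fan-in} $k$, each gate is an arbitrary Boolean function of at most $k$ inputs or earlier gates. An instance of \emph{Cube End-of-Line} is a circuit that maps each $\xi\in\{0,1\}^\nu$ to two binary numbers $\mathrm{succ}(\xi)$ and $\mathrm{pred}(\xi)$ of $O(\log\nu)$ bits. There is an arc from $\xi$ to $\xi'$ if these nodes differ exactly in bit~$i$ and $\mathrm{succ}(\xi)=i=\mathrm{pred}(\xi')$. The arcs form disjoint cycles and paths, and the paths are called \emph{lines}. An \emph{end} is a node on exactly one arc. Given that $\0$ is an end, the task is to find another end. Exhaustive search takes time~$2^\nu$.

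\begin{hypothesis}
\label{h-line}
For every $\varepsilon>0$ there is a $k$ so that Cube End-of-Line for circuits with at most $\varepsilon\nu$ gates of fan-in $k$ cannot be solved in time $O(2^{(1-\varepsilon)\nu})$.
\end{hypothesis}

SETH says that for every $\varepsilon>0$ there is a $k$ so that $k$-SAT with $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$. The following standard observation explains the choice of circuits.

\begin{proposition}
\label{p-seth}
If Cube End-of-Line is replaced by satisfiability in Hypothesis~\ref{h-line}, then the resulting statement is equivalent to SETH.
\end{proposition}

\proof
With one new variable per gate, such a circuit becomes a $(k+1)$-SAT formula with at most $(1+\varepsilon)\nu$ variables. So if SETH fails, the statement fails for small~$\varepsilon$.

Conversely, suppose it fails for some~$\varepsilon$. By the sparsification lemma (Impagliazzo, Paturi, and Zane 2001), a $k$-SAT formula can be written, in time $2^{\varepsilon\nu/2}$, as a disjunction of at most $2^{\varepsilon\nu/2}$ such formulas with $O(\nu)$ clauses each. One gate of fan-in $jk+1$ computes the conjunction of $j$ clauses and the previous gate, so $\varepsilon\nu$ gates suffice if the constant $j$ is large. This decides $k$-SAT in time $2^{(1-\varepsilon/2)\nu}$ for every~$k$.
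\endproof

Ends and equilibria always exist, and they can be guessed and verified. A deterministic fine-grained reduction from $k$-SAT to finding them would therefore give short proofs of unsatisfiability, against the nondeterministic version of SETH (Carmosino et al.\ 2016). This is why a separate hypothesis is used. For algorithms that treat the circuit as a black box, an almost linear number of queries is known to be necessary for End-of-Line on suitable graphs of bounded degree (G\"o\"os and Rubinstein 2018).

\subsection{Tally graphs}
\label{s-tally}

Let $W$ be a set of $g\ge4$ \emph{states}, half of them called positive and half negative. A \emph{tally graph} has node set $W^L$, and its edges form two matchings $H_+$ and~$H_-$. Each edge changes one coordinate to a state of the opposite sign. For $\sigma\in\{+,-\}$, let $\ell_\sigma(e)$ be the coordinate changed by the edge of $H_\sigma$ at the node $e$, or $0$ if there is no such edge. An end is a node covered by exactly one of the matchings.

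The graph has to be given in the following way, for some constant~$K$. There is a list of \emph{tests}, each a predicate of at most $K$ coordinates, and each coordinate occurs in at most $K$ tests. The tests are divided into at most $K$ classes. The \emph{tally} of a class at $e$ is the number of its tests that are true. A Boolean circuit of size $(\log L)^{O(1)}$ computes $\ell_\sigma(e)$ from the tallies. It also computes the new state of that coordinate from the tallies and the old state.

\begin{proposition}
\label{p-tally}
Fix $g$ and $k\ge2$, and let $\kappa=\lfloor\log_2g\rfloor$. For large $\nu$, an instance of Cube End-of-Line with $s\ge\nu/k$ gates of fan-in $k$ can be converted in polynomial time to a tally graph with
\begin{equation}
\label{L}
\nu/\kappa\le L\le\nu/\kappa+c_0\,s,
\end{equation}
where $c_0$ is an absolute constant and $K$ depends only on $g$ and~$k$. Apart from isolated nodes, the tally graph is a subdivision of the given graph.
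\end{proposition}

\proof
Let $M_+$ and $M_-$ consist of the arcs whose tail has an even and an odd number of $1$s, respectively. These are matchings, and the ends are the nodes covered by exactly one of them. Let $d_\sigma(\xi)$ be the bit flipped by the edge of $M_\sigma$ at $\xi$, or $0$ if there is none.

We use two operations on circuits. First, chains of copy gates make the fan-out at most the fan-in plus one, and at most double the number of gates. We apply this to the given circuit. Second, suppose some gates hold a binary number~$i$. With $O(\sqrt\nu\log\nu)$ more gates we compute the two digits of $i-1$ in base $\lceil\sqrt\nu\,\rceil$, in unary and also with one indicator gate for each value. For each $j$, two gates then tell whether $i=j$. Hence a circuit can be evaluated at $\xi$ with bit $i$ flipped, or set to~$0$, by tripling its fan-in.

In this way we build five lists of gates. The list $C$ computes $d_+(\xi)$ and $d_-(\xi)$ and whether they are nonzero, from the parity of $\xi$ and three evaluations of the given circuit. The list $R_\sigma$ copies $d_\sigma(\xi)$ from~$C$. The list $E_\sigma$ reads only $\xi$ and the number $i$ in $R_\sigma$. It evaluates its own copy of $C$ at $\xi$ with bit $i$ set to~$0$, and outputs whether $d_\sigma=i\ne0$ holds there. This is equivalent to $d_\sigma(\xi)=i\ne0$, but no gate of $E_\sigma$ depends on~$\xi_i$. The inputs still have bounded fan-out, and we bound the fan-out of the gates by copy gates in $C$ and $E_\sigma$. The total number of gates is at most an absolute constant times~$s$.

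A node of the tally graph stores $\xi$ with $\kappa$ bits per coordinate, where strings of even parity get positive states and the others negative states. It has one more coordinate, or \emph{cell}, for each gate. A cell is blank, which is a positive state, or holds $0$ or $1$, which are negative states. This gives~(\ref{L}).

The \emph{home} of $\xi$ is the node where the cells of $C$ hold their correct values and all other cells are blank. If $d_\sigma(\xi)=i\ne0$, we go from the home through the following steps. We fill the cells of $R_\sigma$ and then of $E_\sigma$, one at a time and in order. We erase the cells of $C$ in reverse order. Finally we flip~$\xi_i$. The last step arrives at the node from which the partner of $\xi$ in $M_\sigma$ makes its own last step. The first, third, fifth step and so on are put into $H_\sigma$ and the others into $H_{-\sigma}$. This defines two matchings that subdivide the given graph. All remaining nodes are isolated.

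It remains to give the tallies. We count the coordinates with an unused state. For each list, we count the filled cells, the filled cells that follow a blank cell, and the filled cells that disagree with their gate applied to the current contents of its inputs. We also record the gates for $d_\sigma\ne0$ and the outputs of $E_\sigma$. The counts tell whether the set of filled cells is one that occurs above, and for which $\sigma$ and after how many steps. Suppose it does and no state is unused. Then the node is one of those described if and only if no cell of $C$ or $E_\sigma$ disagrees and, unless it is a home, the following holds. If $C$ is full, then $d_\sigma\ne0$ and no cell of $R_\sigma$ disagrees. If $C$ is not full, then $E_\sigma$ outputs~$1$.

For such a node, the same counts tell which edges exist and which cells they fill or erase. The value to be filled in is a tally, with one test per gate of the list: this cell is blank, its predecessor (if any) is filled, and the gate evaluates to~$1$. The number $i$ of the bit to be flipped is given by two tallies that count its unary digits in~$E_\sigma$. Since fan-in and fan-out are bounded, so is~$K$.
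\endproof

\section{Games that are hard for all algorithms}
\label{s-hard}

We now turn a tally graph into a game. Each coordinate is a copy of a fixed game, called a block. Section~\ref{s-block} shows how to connect two equilibria of a block, and Section~\ref{s-walk} how to read all tallies from one linear function. Section~\ref{s-switch} describes how unit vector columns compute. These parts are assembled in Section~\ref{s-eq}, and the theorems follow in Section~\ref{s-game}. We use the maximum norm. Constants may depend on the block and on $K$, and $L$ is assumed to be large.

\subsection{Blocks}
\label{s-block}

Fix a nondegenerate rational $a\times b$ game $(A,B)$ with polytopes $P_0$ and $Q_0$, where $B$ is positive without loss of generality. Let $W$ be the set of its completely labeled pairs, and suppose $g=|W|\ge4$, so that $b\ge2$.

The components of a vector $z=(x,r)$ in $\R^a\times\R^b$ correspond to the $a+b$ labels. Call $z$ \emph{admissible} if $z\ge\0$ and some point of $Q_0$ has all labels at which $z$ is positive. The normal cones of the simple polytope $Q_0$ form a complete simplicial fan. Therefore $z\mapsto u=A\T x-r$ is a piecewise linear homeomorphism from the admissible vectors onto~$\R^b$. Define
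\[
\Pi(u)=B\T x+r .
\]
This map is continuous, positively homogeneous, and nonzero for $u\ne\0$, so $\|u\|=O(\|\Pi(u)\|)$.

The solutions of $\Pi(u)=\1$ correspond to the completely labeled pairs $e\in W$, and we denote them by $u_e$ and~$z_e$. By nondegeneracy, $u_e$ is in the interior of a cone of the fan on which $\Pi$ is an invertible linear map~$\Pi_e$. The block is \emph{in state} $e$ if $u$ is in the interior of that cone. The sign of $e$ is the sign of $\det\Pi_e$, which is essentially the index of Shapley (1974). Half of the states are positive, because $\Pi$ is proper and not surjective and so has degree zero. If $\mu>0$ and $\|v\|/\mu$ is small enough, then the solutions of $\Pi(u)=\mu\1+v$ are exactly
\begin{equation}
\label{near}
u=\mu\,u_e+\Pi_e^{-1}v\qquad(e\in W),
\end{equation}
one in each state. A larger term $v$ that depends on $u$ can connect two states.

\begin{proposition}
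\label{p-arcs}
Consider disjoint pairs of states of opposite sign, and some further states called singles. There is a continuous map $V\colon\R^b\times[0,1]\to\R^b$ with compact support and $V(u,0)=V(u,1)=\0$ so that the compact set
\[
Z=\{(u,\tau)\mid\Pi(u)=\1+V(u,\tau)\}
\]
has an open and closed subset $\Gamma$ made of the following disjoint curves. For each single $e$ it contains $\{u_e\}\times[0,1]$. For each pair $e,e'$ it contains a curve from $(u_e,0)$ to $(u_{e'},0)$ on which $0<\tau<1$ otherwise.
\end{proposition}

\proof
After a linear change of coordinates with positive determinant, the points $u_e$ have distinct second coordinates. Add to the first coordinate a continuous function of the second. Then add to the other coordinates continuous functions of the new first coordinate. By taking functions that are constant near the relevant arguments, we get a homeomorphism $h$ of $\R^b$ that is affine with positive determinant near each $u_e$ and sends these points to prescribed distinct points of the first axis. Send the negative and the positive state of the $j$th pair to $4j-1$ and $4j+1$, respectively, and all other states to negative numbers.

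For the $j$th pair and $\tau\ge1/3$ let
\[
F_j(u,\tau)=\bigl(\,|h_1(u)-4j|-2+3\tau,~h_2(u),\ldots,h_b(u)\bigr).
\]
Let $e$ be a state of this pair. Near $u_e$, the map $F_j(\cdot,1/3)$ is affine and vanishes at $u_e$, and its determinant has the sign of~$e$. So there is a path of invertible matrices $M_e(\tau)$, $0\le\tau\le1/3$, from $\Pi_e$ to the linear part of that map. For these $\tau$ and for $u$ near $u_e$ let $F_j(u,\tau)=M_e(\tau)(u-u_e)$. The zeros of $F_j$ form a curve $\Gamma_j$ as required, and $F_j$ is continuous on a neighborhood of it.

The curves $\Gamma_j$ and the segments of the singles are disjoint. Let $\chi_j$ be continuous and equal to $1$ near $\Gamma_j$, with compact support in that neighborhood. Choose these supports to be disjoint and to avoid the segments and $\tau=1$. Put $V=\sum_j\chi_j\cdot(\Pi-\1-F_j)$. Then $V$ vanishes for $\tau\in\{0,1\}$. The map $\Pi-\1-V$ equals $F_j$ near $\Gamma_j$ and $\Pi-\1$ near the segments, so it has no other zeros near~$\Gamma$.
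\endproof

There are finitely many choices of pairs and singles, and we fix $V$ for each. Let $c_V$ be a bound on $\|V\|$. Let $\delta_0>0$ be less than a tenth of all distances between two curves of the same $\Gamma$ and between $\Gamma$ and $Z-\Gamma$. By compactness there is a rational $\delta>0$ so that, for each choice,
\begin{equation}
\label{approx}
\|\Pi(u)-\1-V(u,\tau)\|\le3\delta\quad\Longrightarrow\quad
(u,\tau)\hbox{ is within }\delta_0\hbox{ of }Z.
\end{equation}

\subsection{Tallies as sums over walks}
\label{s-walk}

Choose a positive rational vector $\alpha$ so that the numbers $\rho_e=\alpha\T z_e$ for $e\in W$ are distinct positive integers. By (\ref{near}), a block in state $e$ with right-hand side $\mu\1$ has the \emph{output} $\alpha\T z=\rho_e\mu$. So a block multiplies its input by a number that depends on its state. Feeding outputs into inputs gives products along walks, at no cost in strategies.

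Consider a digraph on $\{1,\ldots,L\}$ with positive integer arc weights, where loops and parallel arcs are allowed. For $e\in W^L$, the \emph{value} of a walk $j_0,\ldots,j_p$ with $p\ge0$ is $\rho_{e_{j_0}}\cdots\rho_{e_{j_p}}$, and its \emph{weight} is the sum of its arc weights. Let $D_i(e)$ be the sum of the values of the walks of weight~$i$.

\begin{proposition}
\label{p-walk}
For a tally graph, one can construct such a digraph with bounded degrees and weights, and a constant $J$, so that each tally is a fixed linear combination of $D_0(e),\ldots,D_{J-1}(e)$. If only walks that avoid $\ell$ are counted, the same combination gives the number of true tests in the class that do not involve~$\ell$.
\end{proposition}

\proof
Color the tests with a bounded number of colors so that tests of the same color have the same class and predicate, and disjoint sets of coordinates. For a test with coordinates $j_1,\ldots,j_p$, add the path $j_1,\ldots,j_p$ and a loop at each of its nodes. The \emph{kind} of a path arc is the color of the test. The kind of a loop is that color together with its position in $1,\ldots,p$.

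Let there be $f$ kinds, let $\Delta=K(g+1)$ and $J=\Delta^{f+1}$, and give the $i$th kind the weight $\Delta^f+\Delta^{i-1}$. A walk has weight less than $J$ if and only if it has fewer than $\Delta$ arcs. In that case its weight, written in base $\Delta$, shows how many arcs of each kind it has.

Fix a color and numbers $d_1,\ldots,d_p$ in $\{1,\ldots,g\}$. Consider the walks that consist of $p-1$ path arcs of this color and $d_i$ of its loops at position $i$, for each~$i$. Because the tests are disjoint, there is exactly one such walk for each test of this color. So one of the numbers $D_0(e),\ldots,D_{J-1}(e)$ is the sum of $\prod_i\rho_{e_{j_i}}^{\,d_i+1}$ over these tests. The powers $\rho^2,\ldots,\rho^{g+1}$ span all functions on $W$, so these products span all functions on $W^p$, including the predicate. Summing over the colors of a class gives its tally. The walk of a test avoids $\ell$ if and only if the test does not involve~$\ell$.
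\endproof

We apply this after adding $g$ classes of tests, which count how many coordinates are in each state. The \emph{neighbors} of $\ell$ are the other nodes within distance $J$ of $\ell$, ignoring directions. They include the other coordinates of all tests that involve~$\ell$. The \emph{type} of $\ell$ describes the weighted digraph on $\ell$ and its numbered neighbors, and the tests that involve $\ell$ with their classes. The numbers of neighbors and of types are bounded.

\subsection{Switches}
\label{s-switch}

A \emph{switch} is a pair of non-negative variables whose difference is required to equal an affine function $y$ of other variables. It is admissible if at most one of the two is positive. The first is then $y^+=\max(y,0)$. In the game, a switch will be a line segment as a factor of $Q$, and hence one more row and one more unit vector column.

A \emph{network} is a sequence of switches, each depending on some inputs and on earlier switches, with affine functions of these as outputs. One switch computes a minimum or a maximum. A network is continuous and cannot extract binary digits everywhere. The following variant of the sampling technique of Daskalakis, Goldberg, and Papadimitriou (2009) avoids this problem.

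\begin{proposition}
\label{p-net}
Let $d$ be fixed and let $N$ be a power of two. Suppose a Boolean circuit of size $q$ maps the points of the grid $N^{-1}\Z^d$ in $[-2N,2N]^d$ to binary numbers. Then there is a network with $O(q+\log N)$ switches whose output at any $x\in[-N,N]^d$ lies between two values that the circuit takes at grid points within $1/N$ of~$x$.
\end{proposition}

\proof
Scale and translate so that the grid consists of non-negative integer points. If the fractional part of a number $y$ is at least $1/(2d+1)$, then the digits of $\lfloor y\rfloor$ are found from the top down as follows. The digit of $2^i$ is $(2d+1)(y-2^i)$ truncated to $[0,1]$, and $2^i$ times this digit is subtracted from~$y$.

Apply this to the coordinates of the $2d+1$ points $x+\1\,j/(2d+1)$, $0\le j\le2d$. Each coordinate violates the condition for exactly one $j$, so at least $d+1$ points are rounded correctly, to grid points within one grid step of~$x$. Evaluate the circuit on each of the $2d+1$ results, using $\min$, $\max$, and $1-y$ for its gates. The median of the outputs is as claimed.
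\endproof

\subsection{The controller}
\label{s-eq}

Take $L$ blocks with variables $z_\ell=(x_\ell,r_\ell)$, coordinates $u_\ell=A\T x_\ell-r_\ell$, and outputs $\omega_\ell=\alpha\T z_\ell$. Let
\begin{equation}
\label{scales}
\beta=L^{-4},\qquad\lambda=L^2\beta^J,\qquad\hbox{so that}\qquad
L\beta^J=o(\lambda),\qquad L\lambda=o(\beta^{J-1}).
\end{equation}

A parameter $t\ge-T$, where $T=5L+4$, selects one block at a time. With $\tau=|t|-5\ell$, block $\ell$ is \emph{active} if $0<\tau<1$. Let $\Cap_\ell(t)$ be $\lambda$ for $0\le\tau\le1$ and $2$ for $\tau\notin(-1,2)$. Let $\win_\ell(t)$ be a large constant for $-1\le\tau\le2$ and $0$ for $\tau\notin(-2,3)$. Both are interpolated linearly. These functions, as well as $\min(t,T)$ and
\[
\theta=\bigl((t+1)^+-(t-1)^+\bigr)/2,
\]
are affine in the $2T+1$ switches $(t-j)^+$ for the integers $j$ in $[-T,T]$.

The blocks are coupled along the digraph of Proposition~\ref{p-walk} by
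\begin{equation}
\label{blocks}
B\T x_\ell+r_\ell=\mu_\ell\1+v,\qquad
\mu_\ell=\min\Bigl(\Cap_\ell(t),~1+\sum_{j\to\ell}\beta^{\,\mathrm{weight}(j\to\ell)}\,\omega_j\Bigr).
\end{equation}
The vector $v$ is the same for all blocks and will satisfy $\|v\|\le c_V\lambda$. It hardly affects the inactive blocks far from their active phase. The active block is shrunk to size $\lambda$, so that $v$ can steer it.

Let $\psi_\ell=\mathrm{type}(\ell)+\sum_{i\ge1}M^i\omega_{j_i}$, where $j_1,j_2,\ldots$ are the neighbors of $\ell$, types are numbered by positive integers, and $M$ is an integer that exceeds all types and all~$\rho_e$. The \emph{controller} is a network with the constantly many inputs
\begin{equation}
\label{inputs}
\begin{gathered}
\min(t,T),\qquad v,\qquad\Phi=\sum_\ell\omega_\ell,\qquad U=\sum_\ell u_\ell,\\
\sum_\ell\min(\omega_\ell,\win_\ell(t)),\qquad\sum_\ell\min(\psi_\ell,\win_\ell(t)),
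\end{gathered}
\end{equation}
and outputs $\tilde v\in\R^b$ and $\tilde I_+,\tilde I_-\in\R$. The vector $v$ is obtained from $\tilde v$ by truncating each component to $[-c_V\lambda,c_V\lambda]$ and applying $y\mapsto(y-2\delta\lambda)^+-(-y-2\delta\lambda)^+$. We also put $I_\sigma=(3\tilde I_\sigma-1)^+-(3\tilde I_\sigma-2)^+$, which lies in $[0,1]$.

A \emph{solution} is a choice of $t$ and of admissible blocks and switches that satisfies all these equations. The idea is that a node $e$ of the tally graph gives a strand of solutions along which $t$ varies. In direction $\sigma$, the strand continues until block $\ell_\sigma(e)$ is active, and there it turns into the strand of the adjacent node. There are many other solutions, which we do not try to remove. Instead, $I_+$ and $I_-$ indicate the ones we want.

Suppose $\sigma t=5\ell+\tau$ with $0\le\tau\le1$, and the states of all blocks except $\ell$ are given. Each state of block $\ell$ completes them to a node~$e$. The edges of $H_\sigma$ among these $g$ nodes define pairs of states, and the nodes with $\ell_\sigma(e)>\ell$ define singles. We call the corresponding $V$, $Z$, $\Gamma$ of Proposition~\ref{p-arcs} \emph{current}.

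\begin{proposition}
\label{p-control}
There is a controller with $(\log L)^{O(1)}$ switches so that the following holds.

\noindent{\rm(a)} In a solution where no block is active, $v=\0$ and the blocks are in some states $e\in W^L$. If $\sigma t\ge-1$, then $I_\sigma=1$ if $\ell_\sigma(e)\ne0$ and $\sigma t\le5\ell_\sigma(e)$, and $I_\sigma=0$ otherwise.

\noindent{\rm(b)} In a solution with $\sigma t=5\ell+\tau$ and $0\le\tau\le1$, each block except $\ell$ is in some state. The point $(u_\ell/\lambda,\tau)$ is within $\delta_0$ of the current $Z$. If it is within $\delta_0$ of the current $\Gamma$ then $I_\sigma=1$, and otherwise $I_\sigma=0$.

\noindent{\rm(c)} For each $e\in W^L$ and $|t|\le1$ there is exactly one solution. It has $\tilde v=\0$ and $\tilde I_\sigma=I_\sigma$.
\end{proposition}

\proof
We first show what the inputs (\ref{inputs}) reveal, assuming only (\ref{blocks}) and $\|v\|\le c_V\lambda$. All $\mu_j$ are at most $2$, so all $z_j$ are bounded. We take the constant in $\win_\ell$ larger than the resulting bounds on $\omega_\ell$ and~$\psi_\ell$. Call a block \emph{capped} if the minimum in (\ref{blocks}) is attained by $\Cap_\ell(t)$. At most one block is capped. Every other block $j$ has $\mu_j=1+O(\beta)$, so by (\ref{near}) it is in some state $e_j$, and
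\begin{equation}
\label{rec}
\omega_j=\rho_{e_j}\Bigl(1+\sum_{i\to j}\beta^{\,\mathrm{weight}(i\to j)}\,\omega_i\Bigr)+O(\lambda).
\end{equation}

Suppose no block is capped. Substitute (\ref{rec}) into itself $J$ times and sum over~$j$. Since the degrees are bounded,
\[
\Phi=\sum_{i<J}D_i(e)\,\beta^i+O(L\lambda).
\]
The $D_i(e)$ are non-negative integers of size $O(L)$. By (\ref{scales}), they are found by rounding $\Phi$ to a multiple of $\beta^{J-1}$ and reading its digits in base~$1/\beta$. They give the tallies of~$e$.

Now suppose $-1\le|t|-5\ell\le2$, so only block $\ell$ can be capped. The last two inputs are $\omega_\ell$ and~$\psi_\ell$. Since $\omega_j=\rho_{e_j}+o(1)$ for $j\ne\ell$, rounding $\psi_\ell$ gives the type of $\ell$ and the states of its neighbors. Substituting (\ref{rec}) only for $j\ne\ell$ yields
\[
\Phi=\sum_{i<J}D'_i\,\beta^i+\omega_\ell\,\Theta+O(L\lambda).
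\]
Here $D'_i$ counts only the walks that avoid~$\ell$. The factor $\Theta$ is a sum over the walks of weight less than $J$ that start at $\ell$ and do not return to it, of $\beta^{\mathrm{weight}}$ times the product of the $\rho_{e_j}$ at the later nodes. So $\Theta$ is known from the type and the neighbors, and we find the $D'_i$ as before. By Proposition~\ref{p-walk} they count the true tests that do not involve~$\ell$. The other tests can be evaluated directly for each possible state of block~$\ell$. We thus know the tallies of all $g$ nodes that agree with the blocks $j\ne\ell$, whatever block $\ell$ does. These determine the current $V$ and $\Gamma$, and how many blocks $j\ne\ell$ are in each state.

Suppose in addition that $\mu_\ell=O(\lambda)$. Then $u_\ell$ and $\omega_\ell$ are $O(\lambda)$. For $j\ne\ell$, the same substitution shows that $\mu_j$ is an integer multiple of $\beta^{J-1}$ up to an error $O(\beta^J+\beta\lambda)$. Let $d$ be a common denominator of the coordinates of the~$u_e$. By (\ref{near}) and (\ref{scales}),
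\[
U-\Bigl(\sum_{j\ne\ell}\Pi_{e_j}^{-1}\Bigr)v\;\equiv\;u_\ell+o(\lambda)
\qquad\hbox{modulo }(\beta^{J-1}/d)\,\Z^b .
\]
The matrix on the left is known, and $u_\ell=o(\beta^{J-1})$. So we obtain $u_\ell/\lambda$ up to an error $o(1)$.

All of this remains valid if the inputs are known only to within $1/N$, for a power of two $N$ of order~$\lambda^{-2}$. The numbers involved have $O(\log L)$ bits. Hence a Boolean circuit of size $(\log L)^{O(1)}$ can do the following, where the cases refer to its rounded value of~$t$.
\begin{itemize}
\item[(i)] If $\Cap_\ell(t)\ge3/2$ for all $\ell$, then no block is capped. The circuit finds the tallies and outputs $\tilde v=\0$ and the values $I_\sigma$ stated in~(a).
\item[(ii)] If $\Cap_\ell(t)<3/2$ but block $\ell$ is not active, it takes as the state of block $\ell$ the $e$ with $\rho_e$ nearest to $\omega_\ell/\min(1,\Cap_\ell(t))$. Its outputs are as in~(i).
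\item[(iii)] If block $\ell$ is active, it outputs $\lambda V(u_\ell/\lambda,\tau)$ with error at most $\delta\lambda/2$. With $\sigma$ the sign of $t$, it outputs $\tilde I_\sigma=1$ if its estimate of $(u_\ell/\lambda,\tau)$ is within $3\delta_0$ of $\Gamma$, and $0$ if the distance exceeds~$6\delta_0$. Tables of constant size suffice for both.
\end{itemize}
The controller is the network that Proposition~\ref{p-net} gives for each output of this circuit.

Consider a solution. The maps $V$ are uniformly continuous and vanish for $\tau\in\{0,1\}$. So at all grid points near the true input, whichever case applies, the circuit's $\tilde v$ is within $\delta\lambda$ of $\lambda V(u_\ell/\lambda,\tau)$ if block $\ell$ is active. It is within $\delta\lambda$ of $\0$ if no block is active or if $\tau$ is within $2/N$ of $0$ or~$1$. The same holds for the network. In the first situation $\|v-\lambda V\|\le3\delta\lambda$, and dividing (\ref{blocks}) by $\mu_\ell=\lambda$ shows by (\ref{approx}) that $(u_\ell/\lambda,\tau)$ is within $\delta_0$ of~$Z$. The test in (iii) is then unambiguous by the choice of~$\delta_0$. In the second situation $v=\0$, so $u_\ell=\mu_\ell u_{e_\ell}$ for some state $e_\ell$, which (ii) identifies correctly.

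Cases (ii) and (iii) can both occur only near $\tau=0$ or $\tau=1$, and there they agree. Indeed, $(u_{e_\ell},0)$ and $(u_{e_\ell},1)$ are in $Z$, the first is in $\Gamma$ if and only if $\ell_\sigma(e)\ge\ell$, and the second if and only if $\ell_\sigma(e)>\ell$. So for $\sigma t\ge-1$ the circuit gives the same $\tilde I_\sigma$ at all nearby grid points, and the network gives it exactly. This proves (a) and~(b).

For (c), put $v=\0$ and $z_j=\mu_jz_{e_j}$. Then (\ref{blocks}) is a linear system for the $\mu_j$, which has a unique solution because $\beta$ is small. It determines the remaining switches one after the other. Case (i) applies, so the controller returns $\tilde v=\0$, which is consistent with $v=\0$.
\endproof

\subsection{The game}
\label{s-game}

It remains to cut away the unwanted solutions by one inequality. The boundary of what is left will consist of the ends of the tally graph.

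\begin{theorem}
\label{t-embed}
Fix $k\ge2$ and a nondegenerate rational $a\times b$ game with $g\ge4$ completely labeled pairs, and let $\kappa=\lfloor\log_2g\rfloor$. For large $\nu$, an instance of Cube End-of-Line with $s\ge\nu/k$ gates of fan-in $k$ can be converted in polynomial time to a nondegenerate game of size $(La+S)\times(Lb+S)$, where
\[
L\le\nu/\kappa+c_0\,s,\qquad S\le14L
\]
with an absolute constant~$c_0$. Its Nash equilibria correspond one-to-one, in polynomial time, to the ends other than~$\0$. For a specified missing label, the LH path leads to the equilibrium for the other end of the line that contains~$\0$. If the fixed game is a unit vector game or an imitation game, then so is the new game.
\end{theorem}

\proof
Apply Proposition~\ref{p-tally} and the construction above. Add two non-negative variables $t'$ and $w$, with $t=t'-T$, and two more switches for the right-hand side of the equation
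\begin{equation}
\label{master}
w+\eta\,\Sigma=\tfrac12-(\theta-I_+)^+-(1-\theta-I_-)^+ .
\end{equation}
Here $\Sigma$ is the sum of all variables except $w$, and $\eta>0$ is chosen below. We count $(t',w)$ as the \emph{last} switch, with (\ref{master}) as its equation. There are $10L+9$ switches for $t$, and $3L$ for the minima in (\ref{blocks}) and (\ref{inputs}). With the controller, the total number $S$ is at most~$14L$.

Let $P$ be the set of non-negative vectors, admissible or not, that satisfy all equations. It has $L(a+b)+2S$ variables and $Lb+S$ equations. It is bounded because the two subtracted terms in (\ref{master}) are variables, so the right-hand side is at most~$1/2$. Let $Q=Q_0^L\times[0,1]^S$. Each variable is a label. In $P$ it labels its non-negativity constraint. In $Q$ it labels the corresponding inequality of its copy of $Q_0$, or one endpoint of the segment of its switch. A point of $P$ is therefore part of a completely labeled pair if and only if all blocks and switches, including the last, are admissible.

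We determine these points. For a solution with $\sigma t\ge1$, the right-hand side of (\ref{master}) is $I_\sigma-1/2$, which is $\pm1/2$. It is $-1/2$ for $|t|\ge5L+1$. For $|t|\le1$ and states $e$, it is $1/2$ if $e$ is covered by both matchings, $-1/2$ if by none, and $\sigma t/2$ if only by~$H_\sigma$. So solutions in $P$ have $|t|<T$, and in particular $t'>0$. Choose $\eta$, with polynomially many bits, so that $\eta\Sigma<1/4$ for all solutions with $|t|\le T$, and so that $\eta\Sigma$ has Lipschitz constant less than $1/4$ as a function of $t$ when the blocks and $v$ are fixed. The last switch is admissible only if $w=0$. This forces $|t|<1/2$ and $e$ to be an end. Conversely, for an end $e$ the equation $\eta\Sigma=\sigma t/2$ has exactly one root~$t$. By Proposition~\ref{p-control}(c), there is exactly one admissible point of $P$ for each end.

The polytope $P$ may be degenerate. Change the right-hand sides of the equations slightly, and consider admissible points near the one for an end~$e$. By Proposition~\ref{p-control}(c), the switches that produce $v$ and $I_\sigma$ are strictly away from their breakpoints, and so are those for $\theta$ and the~$\mu_j$. Hence $v$ stays zero, and the $I_\sigma$ do not depend on~$t$. The blocks are determined by a nonsingular linear system, the other switches are Lipschitz functions of $t$ as before, and (\ref{master}) with $w=0$ has a unique root. So there is again exactly one admissible point nearby, which can be computed by bisection on~$t$. Since this holds for all small changes, the equations are linearly independent.

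Now add $\zeta^j$ to the right-hand side of the $j$th equation. As usual for this lexicographic perturbation, there is a threshold with polynomially many bits below which all $\zeta>0$ give a nondegenerate polytope with the same feasible bases, and these bases are feasible for $\zeta=0$. That polytope has dimension $La+S$. Letting $\zeta$ tend to zero shows that its admissible points are only those just found. So its completely labeled pairs with $Q$ correspond to the ends, and the states $e$ can be read from the labels. We take the pair for the end $\0$ as the artificial equilibrium and obtain a game as in Section~\ref{s-poly}. If $Q_0$ is a product of simplices or a cube, then so is~$Q$.

Finally, let $w$ be the missing label. On the LH path, all blocks and all switches except the last are admissible. For $\zeta=0$, the same bases define a continuous path of solutions in $P$, on which the right-hand side of (\ref{master}) is non-negative. Assign to each of these solutions a connected component of the tally graph. If no block is active, take the component of~$e$. If block $\ell$ is active, then $I_\sigma=1$, so $(u_\ell/\lambda,\tau)$ is within $\delta_0$ of exactly one curve of the current~$\Gamma$. That curve belongs to a node or an edge of the tally graph, whose component we take. The curves are far apart and the two rules agree for $\tau\in\{0,1\}$, so this assignment is locally constant. Hence the LH path stops at an end in the component where it started.
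\endproof

\begin{theorem}
\label{t-main}
Suppose an algorithm finds a Nash equilibrium of every nondegenerate $n\times n$ game in time $c^n$, where $c>1$, and let $q>\log c/\log\gamma$. Then there is an $\varepsilon>0$ so that, for every $k$, Cube End-of-Line with at most $\varepsilon\nu$ gates of fan-in $k$ can be solved in time $O(2^{q\nu})$. The same holds for imitation games with $2$ in place of~$\gamma$.

Consequently, under Hypothesis~\ref{h-line}, the smallest possible base $c$ is $\gamma$ for nondegenerate $n\times n$ games, attained by the Lemke--Howson algorithm, and $2$ for nondegenerate imitation games, attained by support enumeration.
\end{theorem}

\proof
By (\ref{gamma}), for large $a$ there is an $a\times a$ block with $g=G(a)$ and
\[
(a+14)\log_2c\,<\,q\,\kappa .
\]
Choose $\varepsilon$ so that $(a+14)(1/\kappa+c_0\varepsilon)\log_2c<q$, which does not involve~$k$. We may increase $k$ and add unused gates, so that $\nu/k\le s\le\varepsilon\nu$. Theorem~\ref{t-embed} gives a square game with $n\le(a+14)(1/\kappa+c_0\varepsilon)\nu$. Any equilibrium of it yields an end other than $\0$, in total time $O(2^{q\nu})$. For imitation games, use the block where both players have the identity matrix, up to a constant added to $B$. It has $g=2^a$.

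If $c<\gamma$, or $c<2$ for imitation games, we can take $q<1$ and $\varepsilon\le1-q$, which contradicts Hypothesis~\ref{h-line}. The base $\gamma$ is attained by Proposition~\ref{p-upper}. In a nondegenerate imitation game both players have the same equilibrium support, so only $2^n$ supports have to be tested.
\endproof

If a particular equilibrium is asked for, the standard hypothesis suffices. The two problems in the next theorem are known to be PSPACE-complete (Goldberg, Papadimitriou, and Savani 2013) and coNP-complete (Gilboa and Zemel 1989) for general bimatrix games.

\begin{theorem}
\label{t-seth}
Assume SETH and let $c<\gamma$. For nondegenerate $n\times n$ games, no algorithm with time $c^n$ computes the end of the LH path for a given missing label, or decides whether the Nash equilibrium is unique.
\end{theorem}

\proof
The reflected Gray code is a Hamiltonian path of the cube that starts at~$\0$. At a node of even parity, the outgoing arc flips the first bit and the incoming arc flips the bit after the first~$1$. At a node of odd parity it is the other way around. Both can be computed with $O((\nu/k)\log k)$ gates of fan-in $k$, for a power of two $k$, by treating $k$ bits at a time and combining the results in a binary tree.

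Given a circuit to be tested for satisfiability, check the first node and the last two nodes of the Gray code directly. If none of them satisfies it, delete the outgoing arc of every satisfying node. If there is no such node, then the game of Theorem~\ref{t-embed} has a unique equilibrium, which belongs to the last node. Otherwise the line from $\0$ stops earlier, so the LH path leads to a different equilibrium, and the last node still gives one. Either algorithm therefore decides satisfiability. For large $k$ the Gray code adds an arbitrarily small multiple of $\nu$ gates. The calculation in the proof of Theorem~\ref{t-main}, together with Proposition~\ref{p-seth}, shows that SETH fails.
\endproof

We close with the limits of these results. The reduction needs arcs that are edges of the cube, and each gate costs a block. It therefore gives the exact base only for circuits with few gates, and we do not know if a hypothesis about arbitrary circuits would suffice. We also know no explicit family of instances that is a good candidate for Hypothesis~\ref{h-line}. Should the hypothesis fail, the first part of Theorem~\ref{t-main} still transfers whatever exponent Cube End-of-Line has for these circuits to bimatrix games. Finally, the value of $\gamma$ remains open. Under Hypothesis~\ref{h-line}, determining it is the same as determining the base of the best possible algorithm for finding one equilibrium of a nondegenerate game.

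\section*{References}
\frenchspacing
\parindent=-2em\advance\leftskip by2em
\parskip=.3ex
\small
\hskip\parindent
Amenta, N., and G. M. Ziegler (1999), ``Deformed products and maximal shadows of polytopes,'' \textit{Contemporary Mathematics} 223, 57--90.

Babichenko, Y., C. H. Papadimitriou, and A. Rubinstein (2016), ``Can almost everybody be almost happy?'' \textit{Proc. Innovations in Theoretical Computer Science (ITCS)}, 1--9.

Bennett, C. H. (1973), ``Logical reversibility of computation,'' \textit{IBM Journal of Research and Development} 17, 525--532.

Carmosino, M. L., J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, and S. Schneider (2016), ``Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility,'' \textit{Proc. Innovations in Theoretical Computer Science (ITCS)}, 261--270.

Chen, X., X. Deng, and S.-H. Teng (2009), ``Settling the complexity of computing two-player Nash equilibria,'' \textit{Journal of the ACM} 56, Article 14.

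Daskalakis, C., P. W. Goldberg, and C. H. Papadimitriou (2009), ``The complexity of computing a Nash equilibrium,'' \textit{SIAM Journal on Computing} 39, 195--259.

Ghosh, A., P. W. Goldberg, and A. Hollender (2026), ``The complexity of computing a unique Nash equilibrium,'' arXiv:2612.13114.

Gilboa, I., and E. Zemel (1989), ``Nash and correlated equilibria: Some complexity considerations,'' \textit{Games and Economic Behavior} 1, 80--93.

Goldberg, P. W., C. H. Papadimitriou, and R. Savani (2013), ``The complexity of the homotopy method, equilibrium selection, and Lemke--Howson solutions,'' \textit{ACM Transactions on Economics and Computation} 1, Article 9.

G\"o\"os, M., and A. Rubinstein (2018), ``Near-optimal communication lower bounds for approximate Nash equilibria,'' \textit{Proc. 59th Symp. Foundations of Computer Science (FOCS)}, 397--403.

Ickstadt, C., T. Theobald, and B. von Stengel (2026), ``Equilibrium numbers in non-square bimatrix games,'' arXiv:2609.24878.

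Impagliazzo, R., and R. Paturi (2001), ``On the complexity of $k$-SAT,'' \textit{Journal of Computer and System Sciences} 62, 367--375.

Impagliazzo, R., R. Paturi, and F. Zane (2001), ``Which problems have strongly exponential complexity?'' \textit{Journal of Computer and System Sciences} 63, 512--530.

Keiding, H. (1997), ``On the maximal number of Nash equilibria in an $n\times n$ bimatrix game,'' \textit{Games and Economic Behavior} 21, 148--160.

Lemke, C. E., and J. T. Howson, Jr. (1964), ``Equilibrium points of bimatrix games,'' \textit{Journal of the Society for Industrial and Applied Mathematics} 12, 413--423.

McLennan, A., and R. Tourky (2010), ``Imitation games and computation,'' \textit{Games and Economic Behavior} 70, 4--11.

Milnor, J. W. (1965), \textit{Topology from the Differentiable Viewpoint}, Charlottesville: University Press of Virginia.

Morris, W. D., Jr. (1994), ``Lemke paths on simple polytopes,'' \textit{Mathematics of Operations Research} 19, 780--789.

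Papadimitriou, C. H. (1994), ``On the complexity of the parity argument and other inefficient proofs of existence,'' \textit{Journal of Computer and System Sciences} 48, 498--532.

Rubinstein, A. (2016), ``Settling the complexity of computing approximate two-player Nash equilibria,'' \textit{Proc. 57th Symp. Foundations of Computer Science (FOCS)}, 258--265.

Savani, R., and B. von Stengel (2006), ``Hard-to-solve bimatrix games,'' \textit{Econometrica} 74, 397--429.

Savani, R., and B. von Stengel (2016), ``Unit vector games,'' \textit{International Journal of Economic Theory} 12, 7--27.

Shapley, L. S. (1974), ``A note on the Lemke--Howson algorithm,'' \textit{Mathematical Programming Study} 1, 175--189.

V\'egh, L. A., and B. von Stengel (2015), ``Oriented Euler complexes and signed perfect matchings,'' \textit{Mathematical Programming Series B} 150, 153--178.

von Stengel, B. (1999), ``New maximal numbers of equilibria in bimatrix games,'' \textit{Discrete and Computational Geometry} 21, 557--568.

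\end{document}
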